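# On the Best Possible Normal Approximation for Bandwidth Selectors in Kernel Density Estimation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The relative error of several plug-in bandwidth selectors is known to be asymptotically normal, with the best possible rate $n^{-1/2}$ and the best possible variance. We determine how closely the distribution of any selector can follow this limit law. The kernel is a symmetric, square integrable probability density with a finite fourth moment, and the density has Sobolev smoothness $s>17/4$. Over sufficiently large Sobolev classes, with the curvature and the limiting variance bounded below, the minimax Kolmogorov distance to the limit has exact order $n^{-r}$, where

$$r=\min\Big\{\frac{4s-17}{4s+10},\ \frac25\Big\}.$$

This order is attained by a plug-in selector whose tuning uses only $s$. We also find the exact local minimax constant at every density of smoothness $s$. For $s<35/4$, no selector attains the optimal order both at $s$ and at a greater smoothness.

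## 1. Introduction

The bandwidth $h_{MISE}$ which minimizes the mean integrated squared error of a kernel density estimator depends on the unknown density $f$. Song, Seog and Cho (1991, Theorem 3.2) gave plug-in selectors $\hat h$ for which

$$n^{1/2}(\hat h/h_{MISE}-1)\to N(0,\sigma^2),\qquad \sigma^2=\frac4{25}\left\{\frac{\int (f^{(4)})^2f}{\{\int (f'')^2\}^2}-1\right\},\tag{1.1}$$

when $f$ has more than $4.25$ derivatives. Results of the same kind are due to Hall, Sheather, Jones and Marron (1991), Chiu (1991), Kim, Park and Marron (1994) and, in several dimensions, Wu and Tsai (2004).

There is little room to improve (1.1) at first order. The rate is optimal by Hall and Marron (1991), and the variance is optimal by Fan and Marron (1992). The number $4.25$ is the threshold of Bickel and Ritov (1988) for root-$n$ estimation of $\int(f'')^2$. These results do not say how large the error in (1.1) is, or how small it can be made.

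Higher order results exist for particular statistics. Bentkus, Jing and Zhou (2009) give Berry–Esseen bounds for $U$-statistics. Nishiyama and Robinson (2000) and Cattaneo, Farrell, Jansson and Masini (2024) give Edgeworth expansions for average derivative estimators, with bias and variance terms analogous to two of ours. Imai and Nishiyama (2022) expand the distribution of a density estimate which uses a plug-in bandwidth. We know of no published lower bound on the error in (1.1) which holds for all selectors.

In this paper we replace (1.1) by a uniform expansion for a modified plug-in selector. We then show that its error is optimal among all selectors in order and, after tuning to a neighbourhood, in constant. Smoothness is measured in the Sobolev sense, and no tail condition is imposed.

Section 2 gives the notation and the equation to be estimated. Section 3 contains the selectors, the theorems and the proofs. Section 4 gives examples.

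## 2. Plug-in Method

### 2-1. Mathematical Formulation and Notations

Let $X,X_1,\dots,X_n$ be independent with density $f$. Put $\hat f_h(x)=(nh)^{-1}\sum_iK\{(x-X_i)/h\}$, and let $h_f=h_{MISE}$ minimize $MISE(h)=E\int(\hat f_h-f)^2$. We write

$$R(u)=\int u^2,\qquad \mu_j=\int x^jK(x)\,dx,\qquad \theta_j=R(f^{(j)}),\qquad S^2=\operatorname{var}f^{(4)}(X),$$

so that $\sigma=2S/(5\theta_2)$. The standard normal density and distribution function are $\phi$ and $\Phi$. With $\tilde u(t)=\int e^{itx}u(x)dx$, let

$$\|u\|_{H^s}^2=\frac1{2\pi}\int(1+t^2)^s|\tilde u|^2,\qquad |u|_s^2=\frac1{2\pi}\int|t|^{2s}|\tilde u|^2 .$$

Throughout the paper $s>17/4$, and we assume

**A1.** $K$ is a symmetric probability density with $R(K)<\infty$ and $\mu_4<\infty$.

**Definition 2.1.** (1) $\mathcal F_s(L)$ is the set of densities with $|f|_s\le L$, $\theta_2\ge1/L$ and $S\ge1/L$.

(2) For a density $f_0\in H^s$, $\mathcal N(f_0,M,\varepsilon)$ is the set of densities with $|f-f_0|_s\le M$ and $\|f-f_0\|_2\le\varepsilon$.

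(3) A *selector* $\hat h$ is a positive measurable function of the sample. Its *error of normal approximation* is

$$\Delta_n(\hat h,f)=\sup_x\big|P_f\{n^{1/2}(\hat h/h_f-1)\le\sigma(f)x\}-\Phi(x)\big|.$$

Every density in $H^s$ belongs to some $\mathcal F_s(L)$, because $S>0$. Indeed, $f$ is bounded and three times continuously differentiable. If $S=0$, then $f^{(4)}=\theta_2$ almost everywhere on $\{f>0\}$. Each component of this set is then a bounded interval $(a,b)$ on which $f(x)=\theta_2(x-a)^2(x-b)^2/24$. Since $f''(b)>0$, another component begins at $b$. This gives $f'''(b-)>0>f'''(b+)$, a contradiction.

On bounded subsets of $H^s$, convergence in $L^2$ implies convergence in every Sobolev norm of order below $s$. Hence $\mathcal N(f_0,M,\varepsilon)$ lies in some $\mathcal F_s(L)$ when $\varepsilon$ is small. Only such $\varepsilon$ are considered.

Song, Seog and Cho use a Hölder condition of total order $\nu+2$. For compactly supported $f$ it implies $f\in H^s$ for all $s<\nu+2$, so that $s>17/4$ is the Sobolev counterpart of their $\nu>2.25$.

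### 2-2. Plug-in Method

The selectors of Song, Seog and Cho (1991) and Hall, Sheather, Jones and Marron (1991) substitute estimates of $\theta_2$ and $\theta_3$ in a two-term approximation to $h_f$. We need more accuracy, and so we use the exact equation for $h_f$. By Parseval's identity,

$$MISE(h)=\frac{R(K)}{nh}+\frac1{2\pi}\int\big[\{1-\tilde K(ht)\}^2-n^{-1}\tilde K(ht)^2\big]|\tilde f(t)|^2dt .$$

Therefore $nh^2MISE'(h)/R(K)=G_f(h)-1$, where

$$G_f(h)=\frac1{2\pi}\int a_h|\tilde f|^2,\qquad a_h(t)=-\frac{2h^2t\tilde K'(ht)}{R(K)}\big[n\{1-\tilde K(ht)\}+\tilde K(ht)\big].\tag{2.1}$$

The only unknown in the equation $G_f(h)=1$ is $|\tilde f|^2$. Estimating it below a cut-off frequency is the idea of Chiu (1991).

## 3. The Proposed Bandwidth Selectors

### 3-1. The Proposed Bandwidth Selectors

Put

$$q=2s-4,\qquad r_0=\frac{4s-17}{4s+10},\qquad r=r(s)=\min(r_0,2/5),\qquad \delta=n^{-r}.$$

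Note that $r_0=2/5$ at $s=35/4$. For a cut-off $T=T_n$, let

$$w_T(t)=(1-|t/T|^q)_+,\qquad I_n(t)=\frac1{n(n-1)}\sum_{i\ne j}\cos t(X_i-X_j).$$

The proposed selector is

$$\hat h_T=\inf\{h\in(0,1]:\hat G(h)\ge1\},\qquad \hat G(h)=\frac1{2\pi}\int a_hw_TI_n,\tag{3.1}$$

with $\hat h_T=1$ if the set is empty. Weights of the form $w_T$ are known from minimax quadratic estimation and signal detection; see Donoho and Nussbaum (1990) and Ermakov (1990). We assume

**A2.** $T^9/n+n^{1/2}T^{-q}=O(\delta)$.

For $T=\tau n^{3/(4s+10)}$ the two terms equal $\tau^9n^{-r_0}$ and $\tau^{-q}n^{-r_0}$, so A2 holds.

The expansion involves

$$\beta_T(f)=\frac1{2\pi}\int t^4(1-w_T)|\tilde f|^2\le T^{-q}|f|_s^2,\qquad V(f)=\frac{q^2R(f)}{18\pi(q+9)(2q+9)S^2},$$

and, when $s\ge35/4$,

$$\gamma(f)=\frac{\mu_4}{4\mu_2}\left\{\frac{R(K)}{\mu_2^2\theta_2}\right\}^{2/5}\left[\frac{7\theta_3}{5\theta_2}+\frac{\operatorname{cov}\{f^{(4)}(X),f^{(6)}(X)\}}{S^2}\right].\tag{3.2}$$

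When $s<35/4$ we set $\gamma=0$.

**Theorem 3.1.** Under A1 and A2, uniformly in $x\in\mathbb R$ and $f\in\mathcal F_s(L)$,

$$P_f\{n^{1/2}(\hat h_T/h_f-1)\le\sigma x\}=\Phi(x)-\phi(x)\left\{\frac{n^{1/2}\beta_T}{2S}+x\Big(\frac{VT^9}{n}+\gamma n^{-2/5}\Big)\right\}+o(n^{-r}).\tag{3.3}$$

In particular, $\sup_{\mathcal F_s(L)}\Delta_n(\hat h_T,f)=O(n^{-r})$ for $T=n^{3/(4s+10)}$ and every $L$.

For a density $f_0\in H^s$ and $M>0$, evaluate $S,V,\gamma$ at $f_0$ and put

$$\alpha=\frac q{q+9},\qquad B=\frac{M^2}{4S},\qquad D=\Big(\frac B{1-\alpha}\Big)^{1-\alpha}\Big(\frac V\alpha\Big)^\alpha,$$

$$C(f_0,M)=\begin{cases}(2\pi)^{-1/2}(\alpha/e)^{\alpha/2}D,&17/4<s<35/4,\\[2pt] \max_{x\ge0}\phi(x)(Dx^\alpha+\gamma x),&s=35/4,\\[2pt] (2\pi e)^{-1/2}\max(\gamma,0),&s>35/4.\end{cases}$$

The next theorem is our main result. Its infima are over all selectors.

**Theorem 3.2.** Assume A1. For every density $f_0\in H^s$ and every $M>0$,

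$$\lim_{\varepsilon\downarrow0}\ \liminf_{n\to\infty}\ n^r\inf_{\hat h}\sup_{f\in\mathcal N(f_0,M,\varepsilon)}\Delta_n(\hat h,f)=C(f_0,M),\tag{3.4}$$

and the same holds with $\limsup$ in place of $\liminf$. Moreover, for every sufficiently large $L$,

$$\inf_{\hat h}\sup_{f\in\mathcal F_s(L)}\Delta_n(\hat h,f)\asymp n^{-r}.\tag{3.5}$$

**Remark 3.1.** The selector attaining (3.5) needs only $s$. The upper bound in (3.4) uses a deterministic multiple of $\hat h_T$, where the multiplier and the constant in $T$ depend on the neighbourhood through $f_0$ and $M$. We do not claim that one selector attains all the local constants.

**Remark 3.2.** The term $\gamma n^{-2/5}$ arises because the target $h_f$ is not a function of $\theta_2$ alone. By (3.5), no amount of smoothness gives the classical Berry–Esseen order $n^{-1/2}$ uniformly over these classes. Section 4 shows that $\gamma$ takes both signs.

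For $s<35/4$, the dependence of the selector on $s$ cannot be removed.

**Theorem 3.3.** Assume A1, and let $17/4<s<35/4$ and $s'>s$. Suppose that $\sup_{\mathcal F_{s'}(L)}\Delta_n(\hat h,f)=o(n^{-r(s)})$ for every $L$. Then, for every neighbourhood of smoothness $s$ in Definition 2.1 with $M,\varepsilon>0$,

$$n^{r(s)}\sup_{f\in\mathcal N(f_0,M,\varepsilon)}\Delta_n(\hat h,f)\to\infty .$$

Thus no selector attains the order (3.5), for all large $L$, at both $s$ and $s'$.

### 3-2. Proofs

The constants $c,C$ and all remainder terms are uniform over $\mathcal F_s(L)$, and $n$ is large. Condition A2 implies $T\to\infty$ and $T=o(n^{1/9})$.

Put $A=\mu_2^2/R(K)$, $A'=2\mu_2/R(K)$ and $c_K=\mu_4/(4\mu_2)$. Then

$$a_h(t)=Anh^5t^4k_1(ht)+A'h^3t^2k_2(ht),\tag{3.6}$$

where

$$k_1(u)=-\frac{2\tilde K'(u)\{1-\tilde K(u)\}}{\mu_2^2u^3},\qquad k_2(u)=-\frac{\tilde K'(u)\tilde K(u)}{\mu_2u}.$$

By A1, $\tilde K$ has four bounded continuous derivatives. Taylor's formula gives

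$$|k_i(u)-1|+|uk_i'(u)|\le C\min(1,u^2),\qquad i=1,2,\tag{3.7}$$

and, as $u\to0$,

$$k_1(u)=1-c_Ku^2+o(u^2),\qquad uk_1'(u)=-2c_Ku^2+o(u^2).\tag{3.8}$$

**Lemma 3.1.** There is an interval $J=(0,C_0n^{-1/5}]$ such that, for all $f\in\mathcal F_s(L)$, the minimizer $h_f$ is unique, $2h_f\in J$, $G_f(h_f)=1$ and $Anh_f^5\theta_2=1+O(n^{-2/5})$. For $h_f/2\le h\le2h_f$,

$$hG_f'(h)=Anh^5\{5\theta_2-7c_Kh^2\theta_3+o(h^2)\}.\tag{3.9}$$

**Proof of Lemma 3.1.** We have $MISE(n^{-1/5})\le Cn^{-4/5}$ and $MISE(0+)=\infty$. Since $K$ is a density, $1-\tilde K(u)\ge c\min(1,u^2)$. A fixed bounded interval carries at least half of $\int t^4|\tilde f|^2$ for every $f$ in the class. Hence the integrated squared bias is at least $c\min(1,h^4)$. Minimizers therefore exist, and they all lie below $C_0n^{-1/5}/2$ for a suitable $C_0$.

The numbers $\theta_1,\dots,\theta_4$ are bounded, and $\theta_1\ge\theta_2^2/\theta_3\ge c$. By (3.6) and (3.7), on $J$,

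$$G_f(h)=(Anh^5\theta_2+A'h^3\theta_1)\{1+O(h^2)\},$$

$$hG_f'(h)=(5Anh^5\theta_2+3A'h^3\theta_1)\{1+O(h^2)\}>0 .$$

This proves the assertions about $h_f$. Formula (3.9) follows from (3.7) and (3.8). Its remainder is uniform because $\theta_4$ is bounded. ∎

The next lemma identifies the term of order $\operatorname{var}W_2$, which Berry–Esseen bounds only estimate. The splitting used for large $t$ is standard; see Bentkus, Jing and Zhou (2009).

**Lemma 3.2.** Let $W=W_1+W_2$, where

$$W_1=n^{-1/2}\sum_ig(X_i),\qquad W_2=n^{-3/2}\sum_{i<j}\psi(X_i,X_j).$$

Here $g$, $\psi$ and the law of $X$ may depend on $n$. Suppose that $Eg=0$, $Eg^2=1$, $Eg^4\le C$, and that $\psi$ is symmetric with $E\psi(x,X)=0$ for all $x$. Let $\|\psi\|_{op}$ be the norm of the integral operator $\psi$ on $L^2(P)$, and let $\kappa=Eg(X_1)g(X_2)\psi(X_1,X_2)$. If

$$|\psi|\le Cn\delta^{1/2},\qquad \sup_xE\psi(x,X)^2\le Cn\delta,\qquad \|\psi\|_{op}^2=o(n\delta),\qquad \kappa=o(n^{1/2}\delta),$$

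then, with $v=\operatorname{var}W_2$ and uniformly in $x$,

$$P(W\le x)=\Phi(x)-\tfrac12vx\phi(x)+o(\delta).$$

**Proof of Lemma 3.2.** Put $Q_m=n^{-3/2}\sum_{i\le m}\sum_{j>i}\psi(X_i,X_j)$. By Rosenthal's inequality given $X_i$, each inner sum has $L^8$ norm at most $Cn\delta^{1/2}$. The inner sums are martingale differences in reverse order, so Burkholder's inequality gives

$$\|Q_m\|_8\le C(\delta m/n)^{1/2}.\tag{3.10}$$

Since $n^{-1/2}=o(\delta)$, Esseen's smoothing inequality reduces the lemma to

$$\int_{|t|\le c\sqrt n}\big|Ee^{itW}-e^{-t^2/2}(1-vt^2/2)\big|\,\frac{dt}{|t|}=o(\delta).\tag{3.11}$$

Let $\chi=Ee^{itg(X)/\sqrt n}$. For small $c$, $|t|\le c\sqrt n$ and $0\le j\le4$, we have the classical bounds

$$|\chi|^2\le1-t^2/(2n),\qquad |\chi^{n-j}-e^{-t^2/2}|\le Cn^{-1/2}|t|e^{-t^2/8}.$$

*Small $t$.* Put $z=e^{itg/\sqrt n}-1$. Then $\|z\|_2\le|t|/\sqrt n$ and $\|z-itg/\sqrt n\|_2\le Ct^2/n$. By degeneracy,

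$$|EW_2e^{itW_1}|\le n^{1/2}|\chi|^{n-2}|E\psi(X_1,X_2)z(X_1)z(X_2)|\le C\Big(\frac{t^2|\kappa|}{\sqrt n}+\frac{|t|^3\|\psi\|_{op}}n\Big)e^{-t^2/8}.$$

In $EW_2^2e^{itW_1}$, classify the terms by their two index pairs:

- Equal pairs contribute $\chi^{n-2}\{v+O(\delta|t|/\sqrt n)\}$.
- Pairs with one common index contribute at most $|\chi|^{n-3}t^2\|\psi\|_{op}^2/n$ in modulus.
- Disjoint pairs contribute at most $|\chi|^{n-4}t^4\|\psi\|_{op}^2/n$ in modulus.

Expanding $e^{itW_2}$ to second order and using (3.10), we bound the modulus in (3.11) by

$$o(\delta)(|t|+t^6)e^{-t^2/8}+C|t|^3\delta^{3/2}.$$

So the range $|t|\le\delta^{-1/7}$ contributes $o(\delta)$.

*Large $t$.* For $\delta^{-1/7}<|t|\le c\sqrt n$, take $m=\lceil8nt^{-2}\log n\rceil\le n$. Then $\|tQ_m\|_8\le C(\delta\log n)^{1/2}$. Replace the factor $e^{itQ_m}$ of $e^{itW}$ by $F=1+itQ_m-t^2Q_m^2/2$. This changes the expectation by $O\{(\delta\log n)^{3/2}\}$.

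Condition on $X_{m+1},\dots,X_n$. The remaining factor is $\prod_{i\le m}(\chi+\xi_i)$ times a constant of modulus one. Here the $\xi_i$ are independent and centred, with $E|\xi_i|^2=y=1-|\chi|^2$. Since $F$ is a sum of functions of at most four observations, it is orthogonal to every product of five or more distinct $\xi_i$. The other terms of the expanded product have total squared norm

$$\sum_{j\le4}\binom mjy^j(1-y)^{m-j}\le16(1-y/2)^m\le16n^{-2}.$$

As $\|F\|_2\le C$, we obtain $|Ee^{itW}|\le C/n+C(\delta\log n)^{3/2}$. The Gaussian term in (3.11) is negligible on this range, and (3.11) follows. ∎

Now let $d$ be an even function with $|d(t)|\le C(1+t^4)$, and put $U_d=(2\pi)^{-1}\int dw_TI_n$. Define $H,u,u_d,\eta$ by

$$\tilde H=dw_T,\qquad u=H*f,\qquad \tilde u_d=d\tilde f,\qquad \eta(x,y)=H(x-y)-u(x)-u(y)+Eu(X).$$

The Hoeffding decomposition is

$$U_d-EU_d=\frac2n\sum_i\{u(X_i)-Eu(X)\}+\frac2{n(n-1)}\sum_{i<j}\eta(X_i,X_j).\tag{3.12}$$

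Since $f$ is bounded, $|H|\le CT^5$ and $\|H\|_2^2\le CT^9$, we have

$$|\eta|\le CT^5,\qquad \sup_xE\eta(x,X)^2\le CT^9,\qquad \|u\|_{H^{s-4}}+\|u_d\|_{H^{s-4}}\le C.\tag{3.13}$$

In particular $\operatorname{var}U_d=O(1/n)$. Write $S_T^2=\operatorname{var}u(X)$ and $S_d^2=\operatorname{var}u_d(X)$.

**Lemma 3.3.** Assume A2 and

$$|d(t)-t^4|\le C(1+t^4)\min\{1,n^{-2/5}(1+t^2)\}.\tag{3.14}$$

Then

(a) $EU_d=(2\pi)^{-1}\int d|\tilde f|^2-\beta_T+o(T^{-q})$;

(b) $S_T=S_d+o(\delta)$ and $S_d=S+O(n^{-2/5})+o(\delta)$;

(c) $W=n^{1/2}(U_d-EU_d)/(2S_T)$ satisfies the conditions of Lemma 3.2, with $v=2VT^9/n+o(\delta)$.

**Proof of Lemma 3.3.** We have $(1+t^2)(1-w_T)\le2T^2|t/T|^q$. Therefore

$$\int|d-t^4|(1-w_T)|\tilde f|^2\le Cn^{-2/5}T^{2-q}=o(T^{-q}),$$

which is (a).

Multiplication by $f\in H^s$ is bounded on $H^{s-4}$, with norm at most $C\|f\|_{H^s}$. Suppose that $u_1,u_2$ are bounded in $H^{s-4}$ and $|\tilde u_1-\tilde u_2|\le C(1+t^4)b(t)|\tilde f|$. Writing $Eu_1^2-Eu_2^2=\int(u_1-u_2)(u_1+u_2)f$ and using duality, we get

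$$|\operatorname{var}u_1(X)-\operatorname{var}u_2(X)|\le C\|u_1-u_2\|_{H^{4-s}}\le C\sup_tb(t)(1+|t|)^{8-2s}.$$

For the pair $u,u_d$ this is $O(T^{8-2s})$. For the pair $u_d,f^{(4)}$ it is $O(n^{-2/5}+n^{(8-2s)/5})$. Since $n^{(8-2s)/5}\le T^{8-2s}=T^4T^{-q}=o(\delta)$, (b) follows.

For (c), take $g=(u-Eu)/S_T$ and $\psi=n\eta/\{(n-1)S_T\}$. The embedding $H^{s-4}\subset L^4$ bounds $Eg^4$, and (3.13) gives the first two conditions on $\psi$. For real centred $z\in L^2(P)$,

$$E\eta(X_1,X_2)z(X_1)z(X_2)=\frac1{2\pi}\int dw_T|\widetilde{zf}|^2 .$$

Hence $\|\psi\|_{op}^2\le CT^8=o(n\delta)$. As $gf$ is bounded in $H^{s-4}$, the same identity gives $|\kappa|\le C(1+T^{8-q})=o(n^{1/2}\delta)$.

Finally, $T^{-5}H(\cdot/T)$ converges in $L^2$ to the function whose transform is $t^4(1-|t|^q)_+$. The densities of $X_1-X_2$ are uniformly bounded and Lipschitz, and equal $R(f)$ at zero. Thus

$$E\eta^2=EH(X_1-X_2)^2+O(1)=T^9\left\{\frac{R(f)}\pi\int_0^1t^8(1-t^q)^2dt+o(1)\right\}.$$

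The integral equals $2q^2/\{9(q+9)(2q+9)\}$, and $v=E\eta^2/\{2(n-1)S_T^2\}$. ∎

**Proof of Theorem 3.1.** Let $\hat\theta_j=U_d$ with $d(t)=t^{2j}$, for $j=1,2$. By Chebyshev's inequality, $\hat\theta_j\ge\theta_j/2$ for both $j$ outside an event of probability $O(1/n)$. Since $I_n\ge-1/(n-1)$, we then have

$$\frac1{2\pi}\int t^{2j}w_T|I_n|\le\hat\theta_j+CT^5/n\le2\hat\theta_j .$$

On $J$ we have $hT=o(1)$, so (3.6) and (3.7) give

$$h\hat G'(h)\ge\{1-o(1)\}(5Anh^5\hat\theta_2+3A'h^3\hat\theta_1)>0.$$

Consequently

$$P(\hat h_T\le h)=P\{\hat G(h)\ge1\}+O(1/n),\qquad h\in J.\tag{3.15}$$

Let $|x|\le\log n$, $h=h_f(1+\sigma x/\sqrt n)$ and $d=\theta_2a_h$. By Lemma 3.1, $N=Anh^5\theta_2=1+O(n^{-2/5})$, so (3.14) holds. With $W$ as in Lemma 3.3,

$$\{\hat G(h)\ge1\}=\{W\ge-z\},\qquad z=\frac{n^{1/2}\theta_2\{G_f(h)-1\}}{2S_T}-\frac{n^{1/2}\beta_T}{2S}+o(\delta).$$

Since $h/h_f-1=o(h^2)$, formula (3.9) gives

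$$n^{1/2}\theta_2\{G_f(h)-1\}=2SNx\Big\{1-\frac{7c_Kh^2\theta_3}{5\theta_2}+o(h^2)\Big\}.$$

If $s<35/4$, then $h^2=o(\delta)$ and $S_T=S+o(\delta)$. If $s\ge35/4$, then (3.6)–(3.8) give $u_d=N(f^{(4)}+c_Kh^2f^{(6)})+o(h^2)$ in $L^2$. In that case

$$S_T=NS\big[1+c_Kh^2S^{-2}\operatorname{cov}\{f^{(4)}(X),f^{(6)}(X)\}+o(h^2)\big].$$

Because $h^2\sim(A\theta_2n)^{-2/5}$, both cases yield

$$z=x-\gamma n^{-2/5}x-\frac{n^{1/2}\beta_T}{2S}+o(\delta)(1+|x|).$$

By Lemmas 3.2 and 3.3, $P(W\ge-z)=\Phi(z)-z\phi(z)VT^9/n+o(\delta)$. Taylor's formula now proves (3.3) for $|x|\le\log n$. Monotonicity of distribution functions extends it to all $x$. ∎

For the lower bounds we construct a testing problem in which the test based on $\hat h_T$ is optimal up to $o(\delta)$. The expansion (3.3) then constrains every other selector. Bounding estimators through the power of tests is a classical device; see Pfanzagl (1985). Random oscillating alternatives are used by Bickel and Ritov (1988) and Ermakov (1990). Step 4 adapts an idea of Bickel, Chibisov and van Zwet (1981).

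**Lemma 3.4.** Let $f_0$ be an infinitely differentiable density with compact support, and let $x>0$, $M>0$ and $0<p\le1$. Define $\tau$ by

$$pqB\tau^{-q}=9xV\tau^9 .\tag{3.16}$$

There are densities $f_-$ and $f_\omega$, depending on $n$, with the following properties. The density $f_-$ tends to $f_0$ in every Sobolev norm. Uniformly in $\omega$, $\|f_\omega-f_0\|_2\to0$ and $|f_\omega-f_0|_s\to M$. Uniformly over all selectors,

$$\begin{aligned}&\Delta_n(\hat h,f_-)+(1-p)\Delta_n(\hat h,f_0)+p\sup_\omega\Delta_n(\hat h,f_\omega)\\&\qquad\ge2\phi(x)\{(pB\tau^{-q}+xV\tau^9)n^{-r_0}+x\gamma n^{-2/5}\}-o(\delta).\end{aligned}\tag{3.17}$$

**Proof of Lemma 3.4.** Functionals without an argument, $P_0$, $E_0$ and norms of random variables all refer to $f_0$.

*Step 1: construction.* Take

$$T=\tau n^{3/(4s+10)},\qquad h_*=h_{f_0}(1+\sigma x/\sqrt n),\qquad d=\theta_2a_{h_*},$$

and use the notation of Lemma 3.3 at $f_0$. By (3.6) and (3.7), $dw_T\ge0$. Since $\tilde f_0$ decreases rapidly, $g$, $u_d$ and each of their derivatives are bounded uniformly in $n$. By the proof of Theorem 3.1,

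$$\mathcal A=\{\hat G(h_*)\ge1\}=\{W\ge-a/2\}$$

for a deterministic $a\to2x$. Put $f_-=f_0(1-ag/\sqrt n)$. This is a density, and it converges as asserted.

Let $\ell=\log n$ and $\lambda=a/\{p\sqrt n(n-1)S_T\}$. Let $\omega=(\upsilon,\zeta_0,\zeta_1,\dots)$ have independent coordinates, with $\upsilon$ uniform on $[0,1]$ and each $\zeta_k$ uniform on $[0,2\pi]$. Define

$$t_k=(k+\upsilon)\ell,\qquad \rho_k^2=\frac{\lambda\ell}\pi d(t_k)w_T(t_k),\qquad e(y)=\sqrt2\sum_{k\ge0}\rho_k\cos(t_ky+\zeta_k).$$

Put $\bar e=e-E_0e(X)$ and $f_\omega=f_0(1+\bar e)$. Since $\lambda T^{2s+5}\asymp1$,

$$\rho_k^2\le C\lambda\ell(1+t_k^4),\qquad \sum\rho_k^2\le C\lambda T^5\le CT^{-2s},\qquad \sup|e|\le CT^{1/2-s}.\tag{3.18}$$

Thus $f_\omega$ is a density. Averaging over $\omega$ gives $E_\omega e(y)e(y')=\lambda H(y-y')$, and hence

$$E_\omega\bar e(y)\bar e(y')=\lambda\eta(y,y').\tag{3.19}$$

*Step 2: norms and biases.* The transform of $f_0e$ is

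$$2^{-1/2}\sum_k\rho_k\{e^{i\zeta_k}\tilde f_0(t+t_k)+e^{-i\zeta_k}\tilde f_0(t-t_k)\}.$$

Let $b(t)$ be either $|t|^{2s}$ or $\min(|t|^{2s},T^qt^4)$, and expand $(2\pi)^{-1}\int b|\widetilde{f_0e}|^2$. For nodes $t',t''\in\{\pm t_k\}\cap[-T,T]$,

$$\int b(t)|\tilde f_0(t-t')\tilde f_0(t-t'')|dt\le CT^{2s}(1+|t'-t''|)^{-2}.$$

Distinct nodes are at least $\ell$ apart, except possibly $\pm t_0$, and $\rho_0^2\le C\lambda\ell^5$. So the off-diagonal terms total at most $CT^{2s}(\ell^{-2}\sum\rho_k^2+\lambda\ell^5)=o(1)$. The diagonal terms total $R(f_0)\sum\rho_k^2t_k^{2s}+o(1)$. This is a Riemann sum, which converges uniformly in $\omega$ to

$$\frac{2xR(f_0)\tau^{q+9}}{\pi pS}\int_0^1t^{q+8}(1-t^q)dt=\frac{36xSV\tau^{q+9}}{pq}=M^2,$$

by (3.16).

The same expansion with $b=1$ gives $\|f_0e\|_2\le CT^{-s}$. By (3.18) and the decay of $\tilde f_0$, $E_0e=O\{(\lambda\ell)^{1/2}\}=o(T^{-s})$. Therefore $\|f_\omega-f_0\|_2\le CT^{-s}$ and $|f_\omega-f_0|_s\to M$.

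For the second choice of $b$ we have $T^q\beta_T(f)=(2\pi)^{-1}\int b|\tilde f|^2$. The cross term between $f_0$ and $f_\omega-f_0$ is $O(\|f_\omega-f_0\|_2)$. Hence

$$T^q\beta_T(f_\omega)\to|f_0|_s^2+M^2,\qquad T^q\beta_T(f_0)\to|f_0|_s^2,\qquad T^q\beta_T(f_-)\to|f_0|_s^2 .\tag{3.20}$$

All these densities lie in one class $\mathcal F_s(L)$. Their values of $\theta_2,S,V,\gamma$ converge uniformly to those of $f_0$.

*Step 3: optimal bandwidths.* Put $z(f)=\sqrt n(h_*/h_f-1)/\sigma(f)$. For the densities above, Lemma 3.1 gives

$$z(f)=\{1+o(1)\}\frac{\sqrt n\{G_f(h_*)-1\}}{5\sigma},$$

and (2.1) gives

$$G_f(h_*)-G_{f_0}(h_*)=\frac2{\theta_2}\int u_d(f-f_0)+O(\|f-f_0\|_{H^2}^2).$$

For $f_-$ the right side is $-\{5\sigma a+o(1)\}/\sqrt n$, because $\int u_dgf_0\to S$. For $f_\omega$ the integral is $O\{(\lambda\ell)^{1/2}\}$, by (3.18) and the rapid decay of $\widetilde{u_df_0}$. The remainder is $O(T^{-q})$ by interpolation between $L^2$ and $H^s$. Both are $o(n^{-1/2})$. Thus, uniformly in $\omega$,

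$$z(f_0)=x,\qquad z(f_\omega)\to x,\qquad z(f_-)\to-x .\tag{3.21}$$

*Step 4: the test $\mathcal A$ is nearly optimal.* Let $P_-=P_{f_-}$ and $\bar P=(1-p)P_0+pE_\omega P_{f_\omega}$. We show that, uniformly over all events $\mathcal B$,

$$\bar P(\mathcal B)-P_-(\mathcal B)\le\bar P(\mathcal A)-P_-(\mathcal A)+o(\delta).\tag{3.22}$$

Put $\Lambda=dP_-/dP_0$ and $Z=d\bar P/dP_0$. Since $g$ is bounded,

$$\log\Lambda=-aW_1-a^2/2+\xi,\qquad \|\xi\|_8=O(n^{-1/2}),\qquad \|\Lambda\|_2\le C.$$

Expand the product in $Z=1-p+pE_\omega\prod_i\{1+\bar e(X_i)\}$. Terms of odd order vanish by symmetry. By (3.19), the term of order two is exactly $aW_2$. So $Z=1+aW_2+Z_4$, where orthogonality gives

$$\|Z_4\|_2^2=p^2\sum_{j\ge2}\binom n{2j}E\Gamma^{2j},\qquad \Gamma=\int\bar e\,\bar e'f_0 ,$$

with $\bar e'$ an independent copy of $\bar e$.

Given $\upsilon$ and $\bar e'$, the variable $\Gamma$ is a sum of independent symmetric terms, bounded by $\sqrt2\rho_k|\widetilde{f_0\bar e'}(t_k)|$. The decay of $\tilde f_0$ and Schur's test give $\sum_k|\widetilde{f_0\bar e'}(t_k)|^2\le C\lambda T^5$. The squared bounds therefore total at most $C\ell\lambda^2T^9\le C\ell\delta/n^2$. Khintchine's inequality yields

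$$\|Z_4\|_2^2\le\sum_{j\ge2}(C\ell\delta)^j/j!\le C(\ell\delta)^2 .$$

Put $Z'=\exp(aW_2+\xi)$. Then $\log(Z'/\Lambda)=a(W+a/2)$, so $\mathcal A=\{\Lambda\le Z'\}$. The left side of (3.22) is maximized by $\{\Lambda\le Z\}$. The loss from using $\mathcal A$ is $E_0|Z-\Lambda|1_{\mathcal D}$, where $\mathcal D$ is the symmetric difference of these two events. On $\mathcal D$, the variable $\Lambda$ lies between $Z$ and $Z'$.

Let $\mathcal E=\{|aW_2+\xi|\le1\}$ and $Y=|Z-Z'|1_{\mathcal E}$. By (3.10), $P_0(\mathcal E^c)\le C\delta^4$ and

$$\|Y\|_2\le\|Z_4\|_2+\|\xi\|_2+\|aW_2+\xi\|_4^2\le C\ell\delta .$$

On $\mathcal D\cap\mathcal E\cap\{Y\le\delta^{2/3}\}$ we have $|W+a/2|\le C\delta^{2/3}$. By Lemma 3.2, this has probability $O(\delta^{2/3})$. The loss is therefore at most

$$C\delta^{4/3}+\delta^{-2/3}\|Y\|_2^2+\|Z-\Lambda\|_2P_0(\mathcal E^c)^{1/2}=O(\ell^2\delta^{4/3})=o(\delta).$$

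This proves (3.22).

*Step 5: conclusion.* Take $\mathcal B=\{\hat h\le h_*\}$. By definition, $|P_f(\mathcal B)-\Phi(z(f))|\le\Delta_n(\hat h,f)$. Put $\pi(f)=\Phi(z(f))-P_f(\mathcal A)$. By (3.22), the left side of (3.17) is at least

$$(1-p)\pi(f_0)+pE_\omega\pi(f_\omega)-\pi(f_-)-o(\delta).$$

Evaluate $\pi(f)$ by (3.15) and Theorem 3.1, and insert (3.20) and (3.21). The terms containing $|f_0|_s^2$ cancel, which leaves

$$\phi(x)\Big\{\frac{pn^{1/2}T^{-q}M^2}{2S}+2x\Big(\frac{VT^9}n+\gamma n^{-2/5}\Big)\Big\}-o(\delta).$$

This is the right side of (3.17). ∎

**Proof of Theorem 3.2.** For $x>0$,

$$\min_{\tau>0}(B\tau^{-q}+xV\tau^9)=Dx^\alpha,\tag{3.23}$$

and the minimizer is given by (3.16) with $p=1$.

*Lower bound.* By cutting off, mollifying and normalizing, we can find a smooth compactly supported density $f_*$ with $\|f_*-f_0\|_{H^s}<\iota$, for any $0<\iota<\min(\varepsilon,M/2)$. Apply Lemma 3.4 at $f_*$, with $p=1$ and radius $M-2\iota$. All its densities eventually lie in $\mathcal N(f_0,M,\varepsilon)$.

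The functionals $S,V,\gamma$ are continuous in $H^s$. Letting $\iota\to0$, we find that the lower limit in (3.4) is at least

$$\phi(x)\{Dx^\alpha1(s\le35/4)+\gamma x\}$$

for every $x>0$. The supremum over $x$ is $C(f_0,M)$.

*Upper bound for $s\le35/4$.* Take $T=\tau n^{3/(4s+10)}$. For $f\in\mathcal N(f_0,M,\varepsilon)$, write $f=f_0+(f-f_0)$ in

$$T^q\beta_T(f)=\frac1{2\pi}\int\min(|t|^{2s},T^qt^4)|\tilde f|^2.$$

The term in $f_0$ tends to $|f_0|_s^2$, and the term in $f-f_0$ lies in $[0,M^2]$. For every $t_0>0$, the modulus of the cross term is at most

$$2t_0^s|f_0|_s\,\varepsilon+2M\Big(\frac1{2\pi}\int_{|t|>t_0}|t|^{2s}|\tilde f_0|^2\Big)^{1/2}.$$

It therefore tends to zero with $\varepsilon$, uniformly in $n$.

Use the selector $e^{-c_n}\hat h_T$, where

$$c_n=\frac{T^{-q}(|f_0|_s^2+M^2/2)}{5\theta_2(f_0)}.$$

For this selector (3.3) holds with $\beta_T(f)$ replaced by $\beta_T(f)-5\theta_2(f)c_n$. The modulus of this difference is at most $T^{-q}\{M^2/2+o(1)\}$, as $n\to\infty$ and then $\varepsilon\to0$. Hence the upper limit in (3.4) is at most

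$$\sup_{x\ge0}\phi(x)\{B\tau^{-q}+x|V\tau^9+\gamma|\}.\tag{3.24}$$

The function $\phi(x)(Dx^\alpha+\gamma x)$ attains its positive maximum $C(f_0,M)$ at some $x_*>0$. Choose $\tau$ to minimize (3.23) at $x_*$, and put $F(x)=\phi(x)\{B\tau^{-q}+x(V\tau^9+\gamma)\}$. Then $F(x)\ge\phi(x)(Dx^\alpha+\gamma x)$, with equality at $x_*$. So $F'(x_*)=0$, which means

$$V\tau^9+\gamma=x_*(Dx_*^\alpha+\gamma x_*)>0 .$$

Thus $F$ is positive and log-concave on $[0,\infty)$, and (3.24) equals $F(x_*)=C(f_0,M)$.

*Upper bound for $s>35/4$.* Use $\hat h_T$ with $T=\tau n^{1/15}$. Then $T^9/n=\tau^9\delta$ and $n^{1/2}T^{-q}=o(\delta)$. By Theorem 3.1, the upper limit is at most $\phi(1)|V\tau^9+\gamma|$. The infimum over $\tau>0$ is $\phi(1)\max(\gamma,0)=C(f_0,M)$.

*The global rate.* The upper bound in (3.5) is part of Theorem 3.1. For the lower bound, choose $f_0$ with $C(f_0,1)>0$. Any density in $H^s$ will do if $s\le35/4$, and Example 4.2 supplies one otherwise. For small $\varepsilon$ and large $L$, $\mathcal N(f_0,1,\varepsilon)\subset\mathcal F_s(L)$, and (3.4) applies. ∎

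**Proof of Theorem 3.3.** Choose $f_*$ and $\iota$ as in the preceding lower bound. Apply Lemma 3.4 at $f_*$, with radius $M-2\iota$, $x=1$ and a fixed $p$. Both $f_*$ and $f_-$ lie in one class $\mathcal F_{s'}(L)$, so the first two terms of (3.17) are $o(\delta)$. Dividing by $p\delta$ gives

$$\liminf_{n\to\infty}n^{r(s)}\sup_{\mathcal N(f_0,M,\varepsilon)}\Delta_n(\hat h,f)\ge2\phi(1)B\tau^{-q},$$

where $B>0$ does not depend on $p$. By (3.16), $\tau\to0$ as $p\to0$, so the lower limit is infinite. The last assertion of the theorem follows from $r(s')>r(s)$. ∎

## 4. Examples

The results above are asymptotic, and we report no simulations. Table 1 lists some values of the optimal exponent.

**Table 1.** The exponent $r$ in (3.5).

| $s$ | $9/2$ | $5$ | $6$ | $7$ | $8$ | $\ge35/4$ |
|---|---|---|---|---|---|---|
| $r$ | $1/28$ | $1/10$ | $7/34$ | $11/38$ | $5/14$ | $2/5$ |

For $s>35/4$ the local behaviour is decided by the sign of the square bracket in (3.2), which does not depend on the kernel. Integration by parts gives

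$$\operatorname{cov}\{f^{(4)}(X),f^{(6)}(X)\}=\int f^{(4)}f^{(6)}f+\theta_2\theta_3 .\tag{4.1}$$

**Example 4.1 (normal density).** For $f=\phi$,

$$\theta_2=\frac3{8\sqrt\pi},\qquad\theta_3=\frac{15}{16\sqrt\pi},\qquad\int(f^{(4)})^2f=\frac{76}{27\pi\sqrt3},\qquad\int f^{(4)}f^{(6)}f=-\frac{40}{3\pi\sqrt3}.$$

The bracket is about $-1.45$, so $C(\phi,M)=0$ for $s>35/4$. With $T=(-\gamma/V)^{1/9}n^{1/15}$, the two terms of order $n^{-2/5}$ in (3.3) cancel.

**Example 4.2 (a density with many small modes).** Let $b$ be a smooth density with compact support in $(0,1)$. For a positive integer $j$, put

$$f(x)=\frac12b(x)+\frac1{2j^5}\sum_{i=1}^{j^6}b\{j(x-i)\}.$$

The summands have disjoint supports, so

$$\int f^{(4)}f^{(6)}f=\frac14\int b^{(4)}b^{(6)}b,\qquad\theta_2\ge\frac{R(b'')}4,\qquad\theta_3=\frac{(1+j)R(b''')}4 .$$

By (4.1), $\gamma(f)>0$ when $j$ is large. For $s>35/4$, no selector has an error of normal approximation which is $o(n^{-2/5})$ uniformly on a neighbourhood of such a density.
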